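# Community detection in multilayer graphs: a short proof of the finite-time bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang and Zhang bound the misclassification rate of spectral clustering on the time average of a dynamic stochastic blockmodel. We give a short proof of their theorem with a stronger conclusion: with the probability they state, no node is misclassified. The proof consists of one eigenvector equation and two variance computations, and needs no analysis of clustering with outliers. We also show that the assumption on temporal correlations implicit in their proof cannot be replaced by ergodicity alone.

## I. INTRODUCTION

Suppose $T$ graphs are observed on the same $n$ nodes. The nodes belong to $K$ hidden communities, which stay fixed while the edge probabilities fluctuate. To find the communities, [Wang and Zhang] average the adjacency matrices, form the outer product of the top $K$ singular vectors, and cluster its columns greedily in the $\ell_1$ metric. Their main theorem, Theorem 8, is a finite-time guarantee for this method.

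Their proof bounds the *average* error of a column. Some columns may therefore be far from their targets, and one must show that these outliers do not derail the greedy algorithm.

We show that outliers do not occur. Only the noise that maps the community subspace into its orthogonal complement can rotate that subspace. This part has at most $nK$ coordinates, whereas the whole matrix has $n^2$. The saving is enough to bound *every* column, and the communities can then be read off by the triangle inequality.

### A. Notations and Definitions

Let $C=\{C_1,\dots,C_K\}$ be a partition of $[n]$ into $K\ge2$ nonempty sets, and let $Z\in\{0,1\}^{n\times K}$ be its membership matrix. Let $\Pi$ be the orthogonal projection onto the column space of $Z$, and put $Q=I-\Pi$, so that $QZ=0$. For $i\in C_k$, the column $\Pi e_i$ is the uniform probability vector on $C_k$. Hence

$$\|\Pi e_i-\Pi e_j\|_1=\begin{cases}0&\text{if } i,j \text{ share a community},\\ 2&\text{otherwise.}\end{cases}\tag{1}$$

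We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.** Let $P^{(1)},P^{(2)},\dots$ be random symmetric matrices in $[0,1]^{K\times K}$ with a common nonsingular mean $M$. In the *dynamic stochastic blockmodel*, the adjacency matrices $A^{(t)}$ are symmetric. Given the sequence $(P^{(t)})$, the entries $A^{(t)}_{ij}$ with $i\le j$ and $t\ge1$ are independent Bernoulli variables with means $(ZP^{(t)}Z^\top)_{ij}$.

Diagonal entries are included, as in the formulas of [Wang and Zhang]. Thus $B:=\mathbb E[A^{(t)}]=ZMZ^\top$ has rank $K$. Let $\lambda>0$ be its $K$-th largest singular value, and set

$$\bar A=\frac1T\sum_{t=1}^TA^{(t)},\qquad \bar P=\frac1T\sum_{t=1}^TP^{(t)},\qquad \tau=T\max_{k,\ell}\operatorname{Var}(\bar P_{k\ell}).$$

### B. The algorithm

**Algorithm 1 (greedy clustering).** The input is $K$ and a finite family of points in a metric space. If $K=1$, return all the points as one cluster. Otherwise choose one point, make a cluster of all points within distance $r$ of it, and recurse on the rest with $K-1$.

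**Algorithm 2 (spectral clustering).** The input is $K$ and a symmetric matrix. Compute its top $K$ singular vectors $\hat V$, and run Algorithm 1 on the columns of $\hat\Pi=\hat V\hat V^\top$ in the $\ell_1$ metric.

The algorithm listings are missing from our copy of [Wang and Zhang], so Algorithm 1 is our reading of their prose description. For this reason we allow any radius $r\in(0,2)$ and any rule for choosing the point. Our main estimate, (3) below, does not involve the clustering step at all.

## II. RELATED WORK

The model is that of [Han et al., 2015], who study consistency as $T\to\infty$. The first of our two variance computations is theirs.

[Wang and Zhang] combine that computation with the Davis–Kahan theorem of [Yu et al., 2015], a passage from aligned singular vectors to outer products, and a guarantee for greedy clustering with outliers (their Proposition 4). This follows the standard scheme of [Lei and Rinaldo, 2015], where the last step concerns $k$-means. Analyses of aggregated graphs such as [Bhattacharyya and Chatterjee, 2018] and [Dharmawan and Chin, 2026] also use operator norm bounds for random matrices, in order to treat sparse graphs.

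One could avoid outliers in the argument of Wang and Zhang by shrinking their error parameter $\delta$ by a factor of order $\sqrt n$. For fixed $K$ and balanced communities, this multiplies the required number of layers by order $n$. Our proof has no such loss.

The closest precedent is the proof of perfect clustering for a single graph in [Lyzinski et al., 2014]. It already uses the fact that the leading error is the noise applied to the population eigenvectors. It relies on matrix concentration, refined eigenvalue and eigenvector estimates, and Hoeffding's inequality, and it assumes a positive semidefinite model with distinct nonzero eigenvalues.

Our Lemma 2 is a version of the residual bound of [Davis and Kahan, 1970], which we prove directly. As [Yu et al., 2015] remark, statistical applications usually replace the residual by the whole perturbation. Clustering from the columns of a spectral projection appears in [Cole et al., 2015], and the separation we obtain is a perfect representation in the sense of [Vu, 2014]. Our contribution is to observe that, if the residual is kept, second moments alone prove the finite-time theorem with zero error.

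## III. OUTLINE OF WORK

Section IV proves a deterministic inequality for one matrix. Section V-A applies it to $\bar A$ and completes the proof. Section V-B compares the result with the original statement, and Section V-C treats the role of ergodicity.

## IV. THE STATIC SETTING

The only perturbation fact we quote is Weyl's inequality: corresponding singular values of $A$ and $B$ differ by at most $\|A-B\|$.

**Lemma 2.** *Let $A$ be symmetric with $\|A-B\|\le\lambda/4$, and let $\hat\Pi$ project onto its top $K$ singular vectors. Then*

$$\|\hat\Pi-\Pi\|_F^2\le\frac{8}{\lambda^2}\,\|QA\Pi\|_F^2 .$$

*Proof.* By Weyl's inequality, $K$ eigenvalues of $A$ have modulus at least $3\lambda/4$, and the others have modulus at most $\lambda/4$. So $\hat\Pi=\sum_{a=1}^Ku_au_a^\top$, where the $u_a$ are orthonormal, $Au_a=\mu_au_a$ and $|\mu_a|\ge3\lambda/4$. Since $QB=0$,

$$\mu_aQu_a=QA\Pi u_a+Q(A-B)Qu_a .$$

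The last term has norm at most $\frac\lambda4\|Qu_a\|$, so $\|Qu_a\|\le\frac2\lambda\|QA\Pi u_a\|$. Therefore

$$\|\hat\Pi-\Pi\|_F^2=2K-2\operatorname{tr}(\Pi\hat\Pi)=2\sum_a\|Qu_a\|^2\le\frac8{\lambda^2}\|QA\Pi\|_F^2.\qquad\blacksquare$$

## V. DYNAMIC COMMUNITY DETECTION

### A. Performance guarantee

**Theorem 3.** *Let $0<\delta\le\lambda/8$, and run Algorithm 2 on $\bar A$. With probability at least*

$$1-\frac{n^2(3+4\tau)}{16\,T\delta^2},\tag{2}$$

*we have*

$$\max_i\|\hat\Pi e_i-\Pi e_i\|_1<\frac{4\sqrt K\,\delta}{\lambda}.\tag{3}$$

*If $\delta\le\delta_0:=\lambda\min\{r,2-r\}/(8\sqrt K)$, then on this event the algorithm returns exactly $C$.*

*Proof.* Let $W=\bar A-Z\bar PZ^\top$. Given $(P^{(t)})$, the entries of $W$ have mean zero and variance at most $1/(4T)$, and the entries of any one row are independent. Hence

$$\mathbb E\|\bar A-B\|_F^2=\mathbb E\|W\|_F^2+\mathbb E\|Z(\bar P-M)Z^\top\|_F^2\le\frac{n^2(1+4\tau)}{4T},$$

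$$\mathbb E\|W\Pi\|_F^2=\sum_{i,j}\mathbb E[W_{ij}^2]\,\Pi_{jj}\le\frac{nK}{4T}.$$

By Markov's inequality, the bounds

$$\|\bar A-B\|_F\le2\delta\qquad\text{and}\qquad n\|W\Pi\|_F^2<2K\delta^2$$

fail with probabilities at most $n^2(1+4\tau)/(16T\delta^2)$ and $n^2/(8T\delta^2)$, respectively. So both hold with probability at least (2).

Assume they hold. Lemma 2 applies because $2\delta\le\lambda/4$. Moreover $Q\bar A\Pi=QW\Pi$, because $QZ=0$. By Cauchy–Schwarz, for every $i$,

$$\|(\hat\Pi-\Pi)e_i\|_1^2\le n\|\hat\Pi-\Pi\|_F^2\le\frac{8n}{\lambda^2}\|W\Pi\|_F^2<\frac{16K\delta^2}{\lambda^2}.$$

This is (3).

If $\delta\le\delta_0$, each column has error less than $\frac12\min\{r,2-r\}$. By (1), two columns of $\hat\Pi$ are then at distance less than $r$ if their nodes share a community, and more than $r$ otherwise. Each greedy step therefore removes exactly one community. $\blacksquare$

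### B. The theorem of Wang and Zhang

Their statement involves a parameter $\sigma$ measuring the variability of the entries of $P^{(t)}$. They define it as the largest variance, while [Han et al., 2015] use the largest standard deviation. The following holds with either choice.

**Corollary 4** (Theorem 8 of [Wang and Zhang], with zero error). *Suppose the layers $A^{(t)}$ are pairwise independent, as in their Definition 2, or more generally that $\tau\le\frac14+4\sigma^2$. For every $0<\delta\le\delta_0$, with probability at least*

$$1-\frac{n^2(1+4\sigma^2)}{4T\delta^2},\tag{4}$$

*Algorithm 2 misclassifies no node. In particular, its misclassification rate is less than $9\epsilon$, where $\epsilon=2^{5/2}\sqrt K\delta/\lambda$.*

*Proof.* For $s\ne t$, $i\in C_k$ and $j\in C_\ell$, we have $\operatorname{Cov}(P^{(s)}_{k\ell},P^{(t)}_{k\ell})=\operatorname{Cov}(A^{(s)}_{ij},A^{(t)}_{ij})$. For independent layers these covariances vanish, so $\tau\le\frac14$. Whenever $\tau\le\frac14+4\sigma^2$, the quantity (2) is at least (4). Now apply Theorem 3. $\blacksquare$

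*The rate.* The bound $9\epsilon$ is the one their proof gives. In our copy, their statement omits the denominator $\lambda$. Exact recovery implies both versions.

*The range of $\delta$.* Their theorem is stated for sufficiently small $\delta$, and its conclusion is trivial when $9\epsilon>1$. If $9\epsilon\le1$, then $\delta<\lambda/(48\sqrt K)$, which is at most $\delta_0$ for every $r\in[\frac16,\frac{11}6]$. For these radii we therefore cover the entire nontrivial range.

*The clustering step.* In that range, (3) makes all distances within a community less than $\frac16$ and all other distances greater than $\frac{11}6$. Any procedure that is correct on such inputs can replace Algorithm 1, for example single linkage or farthest-point clustering. Also, (3) bounds every column error by $\epsilon$, whereas their proof supplies its clustering step with this bound only on average.

### C. Ergodicity alone is not enough

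Wang and Zhang introduce their theorem by assuming that $(P^{(t)})$ is stationary and ergodic. However, the tail bound they quote from [Han et al., 2015, Appendix A] rests on the identity $\operatorname{Var}(\bar P_{k\ell})=\operatorname{Var}(P^{(1)}_{k\ell})/T$. This identity gives $\tau\le\frac14$, so Corollary 4 covers every process that satisfies it. If both the identity and the independence of the layers are dropped, the statement becomes false.

**Proposition 5.** *Let $n=4$ and $K=2$. There are a stationary ergodic process $(P^{(t)})$ with nonsingular mean and a constant $c>0$ with the following property. For every algorithm, some partition into two pairs is recovered incorrectly with probability at least $c/\sqrt{T+1}$ for infinitely many $T$.*

*Proof.* Let $w_j=(j+1)^{-3/2}$ and $c=1/\sum_{j\ge0}w_j$. Consider the renewal chain $X_t$ on $\{0,1,2,\dots\}$ that moves from $j\ge1$ to $j-1$, and from $0$ to $j\ge0$ with probability $w_j-w_{j+1}$. It is irreducible with stationary law $(cw_j)$, so its stationary version is ergodic. Put $P^{(t)}=I_2$ if $X_t=0$, and $P^{(t)}=0$ otherwise. Then $M=cI_2$.

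If $X_1\ge T$, the first $T$ graphs are empty. This event has probability $c\sum_{j\ge T}w_j\ge2c/\sqrt{T+1}$. Fix two different partitions into pairs. On empty graphs, any algorithm misses one of them with probability at least $\frac12$. The same partition is missed in this way for infinitely many $T$. $\blacksquare$

Here a failure misclassifies at least a quarter of the nodes. For a fixed small $\delta$, the bound (4) would give this event probability $O(1/T)$, a contradiction.

Theorem 3 still applies to every stationary ergodic process. The mean ergodic theorem gives $\tau/T\to0$, so the probability of exact recovery tends to one.

## VI. CONCLUSION AND FUTURE DIRECTIONS

Keeping the residual $Q\bar A\Pi$ removes the outlier analysis from the finite-time theorem and improves its conclusion to exact recovery. The argument exploits the accuracy gained by averaging over many layers. It does not address the separate bound of Wang and Zhang for a single sparse graph (their Corollary 6), or their heuristic for changing memberships. When memberships change, the layers no longer share a community subspace, and the residual acquires a bias that would have to be controlled.

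## REFERENCES

[Bhattacharyya and Chatterjee, 2018] S. Bhattacharyya and S. Chatterjee. Spectral clustering for multiple sparse networks: I. arXiv:1805.10594.

[Cole et al., 2015] S. Cole, S. Friedland and L. Reyzin. A simple spectral algorithm for recovering planted partitions. arXiv:1503.00423.

[Davis and Kahan, 1970] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1–46.

[Dharmawan and Chin, 2026] S. H. Dharmawan and P. Chin. SBM with multiple samples: improved spectral recovery. arXiv:2606.24141.

[Han et al., 2015] Q. Han, K. S. Xu and E. M. Airoldi. Consistent estimation of dynamic and multi-layer block models. *ICML*. arXiv:1410.8597.

[Lei and Rinaldo, 2015] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 215–237.

[Lyzinski et al., 2014] V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya and C. E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electron. J. Stat.* 8. arXiv:1310.0532.

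[Vu, 2014] V. Vu. A simple SVD algorithm for finding hidden partitions. arXiv:1404.3918.

[Wang and Zhang] Y. Wang and D. Zhang. Community detection in multilayer graphs using spectral methods and core-finding. EECS 598 final report, University of Michigan.

[Yu et al., 2015] Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 315–323.
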